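# The High-Rate Loss of Joint Source-Channel Vector Quantization for Sparse Sources, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least mean square error (MSE) with which a $K$-sparse Gaussian vector can be conveyed in $n$ uses of a discrete memoryless channel of capacity $C$, without feedback. The encoder observes clean compressed sensing measurements that determine the vector. Shannon's bound permits the MSE exponent $2C/K$. For every $K\ge1$ and every binary-input channel with raw bit error probability $0<p<1/2$, we prove that the best exponent falls short of this value by a fraction within absolute constant factors of
$$\frac{1}{K\ln\big(1+1/\sqrt{Kp}\big)}.$$
This follows from non-asymptotic bounds, valid when $nC\ge12K\ln(2K)$ and the support entropy is at most $nC/2$. In the same range, on any fixed channel of positive dispersion, Shannon's bound is attainable within a constant factor if and only if $n=O(K^{3/2})$. On a binary symmetric channel with cross-over probability $\epsilon$, we prove that joint coding has a strictly larger exponent than separate coding if $K\ge1/\sqrt{\epsilon(1-\epsilon)}$, or if $\epsilon$ is below an absolute constant. As $\epsilon\to0$, the loss of separate coding exceeds the optimal loss by an unbounded factor.

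## I. Introduction

A compressed sensing (CS) node often has only a few real numbers to report, and many channel uses in which to report them. Shirazinia, Chatterjee and Skoglund [1] formulated this task as joint source-channel vector quantization (VQ). They noted that the MSE of a $K$-sparse source cannot decay faster than $e^{-2nC/K}$. Their designs came close to their bound over a noiseless channel and fell behind it over a noisy one, which they attributed to finite code length.

More channel uses do not remove this difficulty, because the source dimension stays fixed. One error in a leading digit causes an error of order one in the reconstruction. The leading digits must therefore be protected with a positive error exponent, and this consumes rate. *Our objective is to determine how much rate the best joint source-channel code must give up, and whether it gives up less than a quantizer followed by a channel code.*

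### A. Background

The closest earlier work falls into three groups.

1. *Separate coding.* Zeger and Manzella [2] and Hochwald and Zeger [3] balanced the quantization error against the error exponent of a channel code. On a fixed channel of positive dispersion, this loses a fraction of order $K^{-1/2}$ of the Shannon exponent.

2. *Limits for arbitrary codes.* Merhav [4] bounded the exponent on discrete memoryless channels (DMCs) through Gallager's function. For large $K$, his converse certifies a relative loss of order only $1/K$. For a scalar parameter on the Gaussian channel of unlimited bandwidth, Burnashev [5] proved that separate coding has the optimal MSE exponent. Kochman, Ordentlich and Polyanskiy [6] proved a finite-length penalty for a binary source at a fixed bandwidth ratio. They observed that one code must serve several empirical channels, and used an auxiliary variable due to Reznic, Feder and Zamir [7]. Our converses use both ideas.

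3. *Unequal error protection.* Superposition coding [8] is a classical way to protect some bits more than others [9], [10], and layered source transmission is well studied over fading channels [11]. Weinberger and Merhav [12] suggested unequal protection for the band-limited Gaussian version of our problem, but did not establish a gain. Chung, Sadler, Zheng and Hero [13] applied two-layer superposition to a scalar on the binary symmetric channel (BSC). For very noisy channels, they proved gains over random block coding at prescribed quantizer rates. We compare against separate coding at its best rate.

To our knowledge, the order of the optimal loss was not known even for the BSC. Nor was it known whether the optimized separate design can be beaten there.

### B. Contributions

For clean measurements that determine the source, and in the high-rate range (1) below, we obtain the following.

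- We determine the rate loss of every binary-input DMC with $0<p<1/2$, up to absolute constant factors and an additive $O(K+\sqrt{nC})$. The order of the relative loss depends on the channel only through $p$.
- We attain this order with a superimposed multi-stage code. Soft decisions are used at the fine stages, and on very reliable channels hard decisions are used at the coarse stages.
- We show that $n\asymp K^{3/2}$ is the threshold for attaining Shannon's bound within a constant factor, on any fixed DMC of positive dispersion.
- We prove that separate coding has a suboptimal exponent on the BSC when $K\ge1/\sqrt{\epsilon(1-\epsilon)}$, and for all $K$ when $\epsilon$ is small enough.

We do not determine the exact exponent, and our codes are not claimed to be computationally efficient.

### C. Outline

Section II collects preliminaries. Section III states the bounds on the MSE. Section IV describes the codes, and Section V compares them with separate coding. Section VI concludes. Proofs are in the appendices.

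### D. Notations

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $h$ for differential entropy, $h_2$ for binary entropy and $d(\cdot\|\cdot)$ for binary divergence. Also, $x_+=\max(x,0)$. Constants in $O(\cdot)$ are absolute, while those in $O_W(\cdot)$ may depend on the channel $W$.

## II. Preliminaries

The source $\mathbf X\in\mathbb R^N$ has a uniformly distributed support $\mathcal S$ of size $K$, and independent standard Gaussian entries on $\mathcal S$. Put $\Lambda=\ln\binom NK$. The encoder observes $\boldsymbol\Phi\mathbf X$, where $\boldsymbol\Phi$ is one-to-one on $K$-sparse vectors. It can therefore recover $\mathbf X$.

The channel $W(b|a)=W_a(b)$ has finite alphabets, no unreachable outputs, and capacity $C>0$. Let $P$ be a capacity-achieving input law and $Q$ its output law. Then $Q$ is unique and positive, and $\mathrm{KL}(W_a\|Q)\le C$ for every $a$.

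Put $\imath(a,b)=\ln(W_a(b)/Q(b))$ and $v(a)=\mathrm{Var}_{W_a}\imath(a,B)$. The *dispersion* $V$ is the minimum of $\sum_aP(a)v(a)$ over capacity-achieving $P$.

For a binary-input channel, the *raw bit error probability* is
$$p=\tfrac12\sum_b\min\{W_0(b),W_1(b)\}.$$
Fano's inequality gives $C\ge\ln2-h_2(p)$.

Besides standard concentration inequalities, we use the following known facts.

- **(F1)** For a binary-input channel, $P(0),P(1)\ge1/e$ [14].
- **(F2)** For $0\le\lambda\le1$, some code with $M$ words of length $n$ has average error probability at most $M^\lambda(\mathbb E e^{-\lambda\imath})^n$. The expectation is under $P\times W$. This is the random-coding union bound.
- **(F3)** Codes of rate $R$ and constant composition $P'$ attain the maximal-error exponent $\min_{\widetilde W}\{\mathrm{KL}(\widetilde W\|W|P')+(I(P',\widetilde W)-R)_+\}$ [15, Ch. 10].
- **(F4)** The reliability function $E(R)$ of the BSC satisfies $E(R)\le d(q\|\epsilon)$ whenever $\epsilon<q<1/2$ and $R\ge\ln2-h_2(q)$ [15, Ch. 10].

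## III. Limits of Joint Source-Channel VQ

### A. System Description and Performance Criterion

An encoder maps the measurements to a channel input $\mathbf A=(A_1,\dots,A_n)$. A decoder maps the output $\mathbf B$ to $\widehat{\mathbf X}$. There is no feedback. Let $D^\star$ be the infimum of $\mathbb E\|\mathbf X-\widehat{\mathbf X}\|^2$ over all such pairs.

We work in the high-rate range
$$\beta:=\frac{nC}{K}\ge12\ln(2K),\qquad \Lambda\le\frac{nC}{2}.\tag{1}$$
For fixed $N$ and $K$, this holds for all large $n$. Define
$$D_0=K\exp\Big(-\frac{2(nC-\Lambda)}{K}\Big),\qquad \Gamma=\frac K2\ln\frac{D^\star}{D_0}.\tag{2}$$
Thus $D_0$ is the Shannon benchmark, in which $\Lambda$ nats describe the support and the remainder describe the amplitudes. The *rate loss* $\Gamma$ counts the nats by which the best system falls short of it. Since $D^\star\le K$, we always have $\Gamma\le nC$.

### B. Analysis of MSE

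For a binary-input channel, put
$$w=\frac1{\sqrt{Kp}},\qquad L=\ln(1+w),\qquad \Delta=\frac1{KL}.\tag{3}$$
From $w/(1+w)\le L\le w$ we get
$$\sqrt{p/K}\le\Delta\le\sqrt{p/K}+1/K\le2/\sqrt K.\tag{4}$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for every binary-input DMC with $0<p<1/2$ and all $N,K,n$ satisfying (1),*
$$c_1\,nC\Delta-c_2\big(K+\sqrt{nC}\big)\ \le\ \Gamma\ \le\ c_2\big(nC\Delta+K+\sqrt{nC}\big).$$

**Theorem 2.** *For every DMC with $V>0$ there are constants $c,c'>0$, depending only on the channel, such that under (1)*
$$c\,\frac n{\sqrt K}-c'K\ \le\ \Gamma\ \le\ c'\Big(\frac n{\sqrt K}+K\Big).$$
*Hence, along any sequence of parameters satisfying (1), $D^\star/D_0$ stays bounded if and only if $n=O(K^{3/2})$.*

*Proof.* The upper bounds follow from Section IV and Appendix A. The lower bounds are proved in Appendix B. ∎

**Remark 1.** For fixed $N$ and $K$, define the MSE exponent and its relative loss by
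$$F=\liminf_{n\to\infty}\Big(-\frac1n\ln D^\star\Big),\qquad \ell=1-\frac{KF}{2C}.$$
Theorem 1 gives $c_1\Delta\le\ell\le c_2\Delta$, and the same holds with $\limsup$ in the definition of $F$. The loss has order $\sqrt{p/K}$ when $Kp\ge1/2$, and order $1/(K\ln\frac1{Kp})$ when $Kp\le1/2$. In particular, the dispersion does not govern its size. The BSC has $V\asymp\epsilon\ln^2(1/\epsilon)$ for small $\epsilon$, but these logarithms do not appear in $\sqrt{p/K}$.

**Remark 2.** The lower bounds allow any randomized encoder that sees $\mathbf X$. They therefore hold for every sensing matrix and for noisy measurements. The upper bounds use the clean measurements of Section II.

## IV. Superimposed Multi-Stage Design

### A. From Tree Codes to Quantizers

A *tree code* carries a message $(m_1,\dots,m_J)$ with $1\le m_j\le M_j$. Put $T_j=\sum_{i\ge j}\ln M_i$. Let $\varepsilon_j$ be the largest probability, over all messages, that $(m_1,\dots,m_j)$ is decoded incorrectly.

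**Lemma 3.** *There is an absolute constant $c_3$ with the following property. If a tree code satisfies*
$$\ln M_1\ge\Lambda+c_3\big(K+\sqrt{nC}\big),\qquad \sum_{j=1}^J\varepsilon_je^{2T_j/K}\le2,\tag{5}$$
*then $\Gamma\le(nC-T_1)_++O(J+K+\sqrt{nC})$.*

A single stage gives the usual performance of separate coding.

**Proposition 4.** *Under (1), $\Gamma=O_W(nC/\sqrt K+K+\sqrt{nC})$ as an upper bound. For binary-input channels the implied constant is absolute.*

Since $\sqrt n\le K+n/K$, this proves the upper bound in Theorem 2. By (4), it also proves the upper bound in Theorem 1 when $p\ge1/32$.

### B. Encoder and Decoder for Reliable Channels

Now let the input be binary and $p<1/32$, so that $C>1/2$. Put
$$J=\lfloor\log_2(n/K)\rfloor,\qquad \alpha_j=4^{-j-2}.$$
Form a Markov chain $U_1\to\dots\to U_J\to A\to B$, where $U_1\sim P$ and the last step is $W$. Each other step either copies its input or draws a fresh symbol from $P$. Choose the copying probabilities so that
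$$\Pr(A=a\mid U_j=u)=(1-\alpha_j)\mathbf 1\{a=u\}+\alpha_jP(a).$$
Let $U_0$ be constant, and let $\pi(a|b)$ be the posterior law of $A$ given $B=b$. Define $\gamma_0=0$ and
$$\gamma_j=\ln\frac{P_{B|U_j}(B|U_j)}{Q(B)}=\ln\Big(\alpha_j+(1-\alpha_j)\frac{\pi(U_j|B)}{P(U_j)}\Big),\qquad \imath_j=\gamma_j-\gamma_{j-1}.\tag{6}$$
Let $\gamma_j^\circ$ and $\imath_j^\circ$ be the same quantities for the noiseless channel $B=A$, with the same $P$.

Call stage $j$ *hard* if $2^j\le L^2$, and *soft* otherwise. Put $\mu_j=\mathbb E\imath_j^\circ$ at hard stages and $\mu_j=\mathbb E\imath_j$ at soft stages. With a large absolute constant $c_4$, set
$$s_j=c_4\,j^22^{-j/2}\big(n\Delta+\sqrt n\big),\qquad M_j=\big\lceil e^{n\mu_j-4s_j}\big\rceil.\tag{7}$$

The code is as follows.

- *Codebook.* Each node at depth $j-1$ has $M_j$ children. Their words are drawn independently, letter by letter, from $P_{U_j|U_{j-1}}$ given the parent's word. Each leaf receives one channel input, drawn in the same way from $P_{A|U_J}$.
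- *Soft stage.* Given the decoded parent, the decoder selects the child with the largest sum of $\imath_j$ over the $n$ letters.
- *Hard stage.* The decoder replaces each $B_i$ by an input maximizing $W(B_i|a)$. It then selects the child with the largest sum of $\imath_j^\circ$.

**Proposition 5.** *Under (1), for binary input and $0<p<1/32$, we have $\Gamma\le O(n\Delta+K+\sqrt n)$.*

The proof applies Lemma 3 to a subtree of this code. It completes the upper bound in Theorem 1.

**Remark 3.** In a single-stage code, one misleading output can lower the score by about $\ln(1/p)$. In (6), the finer stages act as artificial noise and limit this damage to $O(j)$. The error exponent needed at stage $j$ falls like $2^{-j}$, so the costs of all stages can be summed.

## V. Comparison with Separate Coding

Consider the BSC with $0<\epsilon<1/2$, so that $p=\epsilon$, and fix $N$ and $K$. In the separate design of [2], [3], a rate-$R$ quantizer is followed by a random index assignment and a channel code. Its optimized exponent and relative loss are
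$$F_{\rm sep}=\sup_{R>0}\min\{2R/K,\ E(R)\},\qquad \ell_{\rm sep}=1-\frac{KF_{\rm sep}}{2C}.$$
Here $E(R)$ is the true reliability function, including at rates where it is unknown. Define
$$q_{\rm cr}=\frac{\sqrt\epsilon}{\sqrt\epsilon+\sqrt{1-\epsilon}},\qquad K_{\rm cr}(\epsilon)=\frac{2(\ln2-h_2(q_{\rm cr}))}{d(q_{\rm cr}\|\epsilon)}.$$

**Theorem 6.**

*(i) There are absolute constants $\epsilon_0,c_5>0$ such that, for all $\epsilon\le\epsilon_0$ and $K\ge1$, we have $F>F_{\rm sep}$ and*
$$\ell_{\rm sep}\ \ge\ c_5\,\ell\,\ln\frac1{\epsilon+\Delta}.$$

*(ii) For every $0<\epsilon<1/2$ and $K\ge K_{\rm cr}(\epsilon)$, we have $F>F_{\rm sep}$. Moreover, $K_{\rm cr}(\epsilon)<1/\sqrt{\epsilon(1-\epsilon)}$.*

*Proof.* See Appendix C. ∎

**Remark 4.** Together, the two parts give an absolute $K_0$ such that separate coding is suboptimal on every BSC with $0<\epsilon<1/2$ whenever $K\ge K_0$. As $\epsilon\to0$, the ratio $\ell_{\rm sep}/\ell$ grows at least like $\ln\ln(1/\epsilon)$ for every $K$, including a scalar source. It grows at least like $\ln(1/\epsilon)$ when $K\ge1/\epsilon$.

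**Example 1.** The examples of [1] use $\epsilon=0.02$. Then $q_{\rm cr}=1/8$ and $K_{\rm cr}\approx4.87$. For every $K\ge5$, the advantage of joint over separate coding, measured in dB, grows linearly in $n$.

## VI. Conclusion

At high rate and with clean measurements, the loss from Shannon's bound on a binary-input channel is determined, up to absolute constants, by the sparsity level and the raw bit error probability. A superimposed multi-stage code attains this order. Separate coding misses it by an unbounded factor on reliable BSCs. The exact exponent, and efficient codes attaining the order found here, are left open.

## Appendix A: Achievability

### 1) Proof of Lemma 3

Round each $M_j$ down to a power of two. This lowers $T_1$ by at most $J\ln2$ and preserves the second condition in (5). Put
$$\varrho^2=2K+16\beta,\qquad \omega=\ln(8\pi e\varrho^2/K).$$
Then $K\omega=O(K+\sqrt{nC})$. The unit grid cubes meeting the ball of radius $\varrho$ in $\mathbb R^K$ lie in the ball of radius $2\varrho$. By volume, there are at most $e^{K\omega/2}$ of them.

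If $\|\mathbf X\|\le\varrho$, the encoder writes a header naming the support and the cube containing $\mathbf X_{\mathcal S}$. The header has at most $\Lambda+K\omega/2+\ln2$ nats, so it fits in $m_1$ for a suitable $c_3$. The remaining bits of $m_1,\dots,m_J$ list the binary digits of the $K$ coordinates in round-robin order. If $\|\mathbf X\|>\varrho$, the encoder sends an arbitrary message. The decoder outputs the centre of the decoded cell, or zero if the header is invalid. Always $\|\widehat{\mathbf X}\|\le2\varrho$.

Suppose $\|\mathbf X\|\le\varrho$ and the first wrong index is $j$. If there is no error, take $j=J+1$ and $T_{J+1}=0$. Then
$$\|\mathbf X-\widehat{\mathbf X}\|^2\le16Ke^{\omega}e^{-2(T_1-T_j-\Lambda)/K}.$$
For $j\ge2$, this follows by counting correct digits. For $j=1$, it follows from $9\varrho^2\le Ke^\omega$.

For the remaining event, $\Pr(\|\mathbf X\|>\varrho)\le2^{K/2}e^{-\varrho^2/4}\le e^{-4\beta}$, and the squared error is at most $9\|\mathbf X\|^2$. Since $\mathbb E\|\mathbf X\|^4\le3K^2$, Cauchy–Schwarz bounds its contribution by $16Ke^{-2\beta}\le16D_0$. Therefore
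$$D^\star/D_0\le48e^\omega e^{2(nC-T_1)/K}+16,$$
which proves the lemma. ∎

### 2) Proof of Proposition 4

Since $\imath$ is bounded and has mean $C$, there is a finite $\chi>0$ such that
$$\mathbb Ee^{-\lambda\imath}\le\exp(-\lambda C+\chi\lambda^2C),\qquad 0\le\lambda\le1/2.$$
For binary input, $\chi$ can be taken absolute. Indeed, $\imath\le1$ by (F1), and for $x\le1$,
$$e^{-\lambda x}-1+\lambda x\le\tfrac12\lambda^2x^2\max(1,e^{-x/2})\le\chi\lambda^2(e^{-x}-1+x).$$
Now take expectations and use $\mathbb Ee^{-\imath}\le1$.

Apply (F2) with $\lambda=1/(2\sqrt K)$, and discard the worse half of the words. This gives a code with $\varepsilon_1\le2e^{-2nC/K}$ and
$$nC\ge\ln M_1\ge nC\Big(1-\frac{\chi/2+4}{\sqrt K}\Big)-O(1).$$
If the first condition in (5) holds, apply Lemma 3. If it fails, then $\Lambda\le nC/2$ forces $nC=O((\chi+1)nC/\sqrt K+K+\sqrt{nC})$, and $\Gamma\le nC$ suffices. ∎

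### 3) A pruning lemma

**Lemma 7.** *Suppose at least half the leaves of a tree with branching numbers $M_1,\dots,M_J$ are good. Then it contains a subtree with branching numbers $\lceil M_j/(4J)\rceil$, all of whose leaves are good.*

*Proof.* Call a node at depth $j$ rich if at least a fraction $\frac12-\frac j{4J}$ of the leaves below it are good. The root is rich. By averaging, at least a fraction $1/(4J)$ of the children of a rich node are rich. A rich leaf is good. ∎

When we restrict a code to such a subtree, we keep the original decoder. If it leaves the subtree, we complete the remaining indices arbitrarily.

### 4) Proof of Proposition 5

Put $t_j=2^{-j}n/K$. Then $t_J\ge1$, so $\sum_je^{-t_j}<1$ and $s_j\ge c_4j^2$.

*Step 1: rates.* For $j\ge1$ we have $\Pr(A\ne U_j)\le\alpha_j/2$. Using $h_2(x)\le\sqrt{2x}$, we obtain $H(A|U_j)\le2^{-j-2}$.

Let $j_0\ge0$ be the number of hard stages. Then $\mu_j=I(U_j;A|U_{j-1})$ for $j\le j_0$, and $\mu_j=I(U_j;B|U_{j-1})$ for $j>j_0$. The chain rule and data processing give
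$$\begin{aligned}
\sum_{i\ge j}\mu_i&\le H(A|U_{j-1})\le2^{1-j},\\
\sum_j\mu_j&=I(U_{j_0};A)+I(U_J;B|U_{j_0})\ge I(U_J;B)\ge C-K/n,\\
\mu_1&\ge I(U_1;B)\ge C-1/8\ge3C/4 .
\end{aligned}\tag{8}$$

*Step 2: moments.* We claim
$$|\imath_j|\le6j,\qquad \mathbb E\imath_j^2\le16j2^{-j},\qquad \mathbb E\,\mathrm{Var}(\imath_j\mid U_1,\dots,U_J,A)=O(j^2p),\tag{9}$$
and that the first two bounds also hold for $\imath_j^\circ$.

The first bound holds because $\ln\alpha_j\le\gamma_j\le1$, by (F1). For the second, use $x^2\le(2+6j)(e^{-x}-1+x)$ for $x\le6j$, together with $\mathbb Ee^{-\imath_j}\le1$ and $\mathbb E\imath_j\le2^{1-j}$. Both arguments also apply to $\imath_j^\circ$.

For the third bound, put $\xi=1-\pi(A|B)$. Then
$$\mathbb E\xi=2\,\mathbb E[\pi(0|B)\pi(1|B)]\le4p.$$
If $U_j=A$, then $\gamma_j^\circ-\gamma_j$ is a convex increasing function of $\xi$. It vanishes at $0$ and is at most $6j$ at $1$, so it lies in $[0,6j\xi]$. If $U_j\ne A$, then
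$$0\le\gamma_j-\gamma_j^\circ\le\ln(1+e\xi/\alpha_j)\le\sqrt{e\xi/\alpha_j}.$$
Given $(A,B)$, the second case has probability at most $\alpha_j$. Hence $\mathbb E(\gamma_j-\gamma_j^\circ)^2\le4p(36j^2+e)$. Since $\imath_j^\circ$ is a function of $(U_1,\dots,U_J,A)$, the third bound follows.

*Step 3: competing words.* Fix a transmitted leaf. At stage $j$, let $\Sigma_j$ be the score of the correct child of the correct parent, and let $\Sigma_j'$ be the largest score of its siblings. At a hard stage, these two symbols denote scores computed from the noiseless input.

Given the parent's word, each sibling is independent of the transmitted input and of the output. By (6), the exponential of its score has mean one. Thus
$$\Pr(\Sigma_j'\ge n\mu_j-3s_j)\le(M_j-1)e^{-n\mu_j+3s_j}\le e^{-s_j}.\tag{10}$$

For a realized codebook, call the leaf *good* if, for every $j$, stage $j$ errs with probability at most $e^{-5t_j}$ when it is supplied with the correct parent. We show that each leaf is good with probability at least $1/2$.

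*Step 4: hard stages.* Here $\Sigma_j$ and $\Sigma_j'$ depend only on the codebook. By Chebyshev's inequality and (9),
$$\Pr(\Sigma_j<n\mu_j-s_j)\le16/(c_4^2j^3).$$
Together with (10), this shows that $\Sigma_j-\Sigma_j'>2s_j$ outside a set of codebooks of probability $O(1/(c_4j^2))$.

Let $Z$ be the number of wrong hard decisions. For any input word, these errors are independent and each has probability at most $2p$. Since $e^L-1=w$ and $w\ge L^2/2\ge2^{j-1}$,
$$\mathbb Ee^{LZ}\le e^{2npw}=e^{2n/(Kw)}\le e^{4t_j}.$$
Therefore $\Pr(Z\ge9\cdot2^{-j}n\Delta)\le e^{-5t_j}$.

One wrong decision changes a difference of two scores by at most $24j$. For $c_4\ge108$, we have $24j\cdot9\cdot2^{-j}n\Delta\le2s_j$. So, outside the exceptional codebooks, stage $j$ errs with probability at most $e^{-5t_j}$.

*Step 5: soft stages.* Let $\mathcal F$ be generated by the words on the transmitted path, including the channel input. Call the path *typical at $j$* if
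$$\mathbb E[\Sigma_j|\mathcal F]\ge n\mu_j-s_j,\qquad \mathrm{Var}(\Sigma_j|\mathcal F)\le c_4j^4np.$$
By (9) and the inequalities of Chebyshev and Markov, this fails with probability $O(1/(c_4j^2))$.

From $\Delta^2\ge p/K$ we get $s_j^2\ge c_4^2j^4np\,t_j$. From $2^{j/2}>L$ we get $s_j\ge c_4j^2t_j$. Given $\mathcal F$, the summands of $\Sigma_j$ are independent and lie within $12j$ of their means. On a typical path, Bernstein's inequality therefore gives
$$\Pr(\Sigma_j<n\mu_j-2s_j\mid\mathcal F)\le\exp\Big(-\frac{s_j^2}{2c_4j^4np+8js_j}\Big)\le e^{-c_4t_j/10}.$$
With (10), the probability that the path is typical and stage $j$ errs is at most $2e^{-c_4t_j/10}$. Now apply Markov's inequality over the codebook. The codebooks for which the path is typical but the error probability exceeds $e^{-5t_j}$ have probability at most $2e^{-(c_4/10-5)t_j}$.

*Step 6: conclusion.* For a large absolute $c_4$, the exceptional probabilities in Steps 4 and 5 sum over $j$ to less than $1/2$. Hence some codebook has at least half its leaves good. Apply Lemma 7.

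By (7), $\ln M_j\le n\mu_j$, so (8) gives $2T_j/K\le4t_j$ for the subtree. Also, $\varepsilon_j\le\sum_{i\le j}e^{-5t_i}\le2e^{-5t_j}$. The second condition in (5) follows. Moreover,
$$T_1\ge nC-K-4\sum_js_j-J\ln(4J)\ge nC-O(n\Delta+K+\sqrt n).$$
The first stage carries at least $3nC/4-O(n\Delta+\sqrt n)$ nats. If this meets the first condition in (5), Lemma 3 finishes the proof. Otherwise $nC=O(n\Delta+K+\sqrt n)$, and $\Gamma\le nC$ suffices. ∎

## Appendix B: Lower Bounds

### 1) A coarse description of the source

Fix a code with MSE $D$, and put $g=\frac K2\ln(D/D_0)$. Fix $0<\kappa\le1/8$. We may assume $g\le\kappa nC$, since otherwise both claimed lower bounds are immediate.

Define $t$ by
$$\Lambda+\frac K2\ln\frac1t=(1-2\kappa)nC.$$
Then $t\le e^{-\beta/2}$ and $D_0=Kte^{-4\kappa\beta}$. The event $\mathcal E=\{\|\mathbf X-\widehat{\mathbf X}\|^2>Kt\}$ satisfies
$$\Pr\nolimits_W(\mathcal E)\le D/(Kt)\le e^{-2\kappa\beta}.\tag{11}$$
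Following [7], let $\mathbf U=(\mathcal S,\mathbf U')$ with $\mathbf U'=\mathbf X_{\mathcal S}+\sqrt t\,\mathbf Z$, where $\mathbf Z$ is an independent standard Gaussian vector.

**Lemma 8.** *We have*
$$I_W(\mathbf A;\mathbf B|\mathbf U)\ge2\kappa nC-g-K.\tag{12}$$
*If the same code is used on another channel $\widetilde W$, and $\delta=\Pr_{\widetilde W}(\mathcal E)$, then*
$$I_{\widetilde W}(\mathbf U;\mathbf B)\ge(1-2\kappa-\delta)nC-O(K).\tag{13}$$

*Proof.* Given $\mathbf U$, the non-zero entries are independent Gaussians of variance $t/(1+t)$. Data processing and the Gaussian maximum-entropy bound give
$$I_W(\mathbf A;\mathbf B|\mathbf U)\ge\frac K2\ln\frac{Kt}{(1+t)D},$$
which implies (12).

Outside $\mathcal E$, thresholding the entries of $\widehat{\mathbf X}$ at magnitude $\sqrt{Kt}$ recovers $\mathcal S$, unless some non-zero entry has magnitude at most $2\sqrt{Kt}$. By (1), this exception has probability at most $2K^{3/2}e^{-\beta/4}\le2e^{-\beta/8}$. Since $\Lambda\le K\beta$, Fano's inequality gives
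$$I_{\widetilde W}(\mathcal S;\mathbf B)\ge(1-\delta)\Lambda-O(K).$$
Given $\mathcal E^c$, the mean of $\|\mathbf U'-\widehat{\mathbf X}_{\mathcal S}\|^2$ is at most $2Kt$. Given $\mathcal E$, the mean of $\|\mathbf U'\|^2$ is at most $2K/\delta$. Conditioning on the indicator of $\mathcal E$, we get
$$h(\mathbf U'|\mathbf B,\mathcal S)\le\ln2+(1-\delta)\frac K2\ln(4\pi et)+\delta\frac K2\ln\frac{4\pi e}\delta .$$
Hence $I_{\widetilde W}(\mathbf U';\mathbf B|\mathcal S)\ge(1-\delta)\frac K2\ln\frac1t-O(K)$. Adding the two bounds proves (13). ∎

Taking $\widetilde W=W$ and adding (12) and (13) gives
$$g\ge nC-I_W(\mathbf A;\mathbf B)-O(K/\kappa)\ge-O(K/\kappa).\tag{14}$$

For a memoryless $\widetilde W$, define
$$\Psi_{\widetilde W}=\mathbb E\,\mathrm{KL}\big(P^{\widetilde W}_{\mathbf B|\mathbf U}\|Q^n\big)=\sum_i\mathbb E\,\mathrm{KL}(\widetilde W_{A_i}\|Q)-I_{\widetilde W}(\mathbf A;\mathbf B|\mathbf U).\tag{15}$$
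Then $I_{\widetilde W}(\mathbf U;\mathbf B)\le\Psi_{\widetilde W}$, and (12) yields
$$\Psi_W\le(1-2\kappa)nC+g+K.\tag{16}$$

Both proofs below choose a worse channel that is close enough to $W$ for $\mathcal E$ to remain rare.

### 2) The lower bound in Theorem 1

Take $\kappa=1/8$. By (14), we may assume $nC\Delta\ge\sqrt{nC}$. Define
$$\nu(b)=\frac{\min_aW_a(b)}{2p},\qquad \tau=\frac\Delta{1000},\qquad \widetilde W_a=(1-\tau)W_a+\tau\nu .$$

*Step 1: $\widetilde W$ is close to $W$.* Since $\Delta/p=w^2/L\le w(1+w)$, we have $\widetilde W_a/W_a\le(1+w)^2=e^{2L}$. We claim
$$\mathrm{KL}(\widetilde W_a\|W_a)\le0.016\,C/K.\tag{17}$$

Suppose first that $p\le1/4$, so that $C>1/8$. Then
$$\mathrm{KL}(\widetilde W_a\|W_a)=-(1-\tau)\mathrm{KL}(W_a\|\widetilde W_a)+\tau\sum_b\nu(b)\ln\frac{\widetilde W_a(b)}{W_a(b)}\le2\tau L=\frac{0.002}K,$$
which gives (17).

If $p>1/4$, the chi-square divergence satisfies
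$$\chi^2(\nu\|W_a)\le\frac1{4p^2}\sum_b\frac{(W_a-\min(W_0,W_1))^2}{W_a}\le8\sum_b\frac{(W_0-W_1)^2}{W_0+W_1}\le32C.$$
The last step is Pinsker's inequality, applied to the posterior of a uniform input. Thus $\mathrm{KL}(\widetilde W_a\|W_a)\le32C\tau^2$, and (17) follows from (4).

*Step 2: $\mathcal E$ remains rare.* Put $r=1/(1+2L)$. Comparing second derivatives shows that, for $0<x\le e^{2L}$,
$$x^{1+r}-1-(1+r)(x-1)\le2er\,(x\ln x-x+1).$$
By (17), the $n$-letter likelihood ratio therefore has $(1+r)$-th moment at most $e^{r\beta/8}$ under $W$, for every input word. Hölder's inequality and (11) give
$$\delta\le\exp\Big(\frac r{1+r}\Big(\frac\beta8-\frac\beta4\Big)\Big)\le e^{-r\beta/16}.$$
Since $\beta/L=nC\Delta$, we have $r\beta\ge\frac13\min(\beta,\sqrt{nC})$. Hence $\delta nC=O(K)$, and (13) gives
$$I_{\widetilde W}(\mathbf U;\mathbf B)\ge\tfrac34nC-O(K).$$

*Step 3: information is lost.* Let the random set $\mathcal T$ contain each index independently with probability $1-\tau$. For any output law $\mu$, we have Han's inequality
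$$\mathbb E\,\mathrm{KL}(\mu_{\mathcal T}\|Q^{\mathcal T})\le(1-\tau)\,\mathrm{KL}(\mu\|Q^n).$$
To see this, expand both divergences by the chain rule. By convexity, conditioning on fewer earlier coordinates can only decrease each term.

The output of $\widetilde W$ can be simulated from $\mathcal T$ and the outputs of $W$ on $\mathcal T$. Hence $I_{\widetilde W}(\mathbf U;\mathbf B)\le(1-\tau)\Psi_W$. With (16),
$$\tfrac34nC-O(K)\le(1-\tau)\big(\tfrac34nC+g+K\big).$$
Therefore $g\ge\frac34\tau nC-O(K)$. ∎

### 3) The lower bound in Theorem 2

We will fix $\kappa$ small, depending only on $W$. By (14), we may assume $K\le\kappa^2n$.

Let $\bar P$ be the average of the laws of $A_1,\dots,A_n$. By compactness, $I(\bar P,W)$ is bounded away from $C$ on the set where $\sum_a\bar P(a)v(a)\le V/2$. On that set, (14) and $I_W(\mathbf A;\mathbf B)\le nI(\bar P,W)$ finish the proof. So assume $\sum_a\bar P(a)v(a)>V/2$.

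On the support of $W$, put
$$f(a,b)=\imath(a,b)-\mathrm{KL}(W_a\|Q),\qquad W^\lambda=W\,(1-\lambda f),\qquad 0\le\lambda\le\lambda_0=\kappa/\sqrt K.$$
Take $\kappa$ so small that $\kappa\max|f|\le1/2$ and $\kappa\max v\le C$. Then $W^\lambda$ is a channel, and $\chi^2(W^\lambda_a\|W_a)=\lambda^2v(a)\le\kappa C/K$. Cauchy–Schwarz and (11) give $\Pr_{W^\lambda}(\mathcal E)\le e^{-\kappa\beta/2}$.

Write $\Psi(\lambda)=\Psi_{W^\lambda}$. By (13) and (15), for all $\lambda\le\lambda_0$,
$$\Psi(\lambda)\ge(1-2\kappa)nC-O(K/\kappa),\qquad I_{W^\lambda}(\mathbf A;\mathbf B|\mathbf U)=O_W(\kappa n).\tag{18}$$

Let $\mathbf B_{-i}$ be the output without its $i$-th letter, and put
$$\zeta_i=\frac{-f(A_i,B_i)}{1-\lambda f(A_i,B_i)},\qquad \jmath_i=\ln\frac{W^\lambda(B_i|A_i)}{P^\lambda(B_i|\mathbf B_{-i},\mathbf U)}.$$
The variables $\zeta_i$ are bounded and the alphabets are finite, so we may differentiate under the expectation. Each $\zeta_i$ has mean zero given $(\mathbf A,\mathbf B_{-i},\mathbf U)$. Therefore
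$$\Psi'(\lambda)=\sum_i\mathbb E\Big[\zeta_i\ln\frac{P^\lambda(\mathbf B|\mathbf U)}{Q^n(\mathbf B)}\Big]=\sum_i\mathbb E\Big[\zeta_i\ln\frac{W^\lambda(B_i|A_i)}{Q(B_i)}\Big]-\sum_i\mathbb E[\zeta_i\jmath_i].$$

The first sum on the right equals $-n\sum_a\bar P(a)v(a)+O_W(n\lambda)$. For the second,
$$\sum_i\mathbb E\jmath_i=\sum_i\big(H(B_i|\mathbf B_{-i},\mathbf U)-H(B_i|A_i)\big)\le I_{W^\lambda}(\mathbf A;\mathbf B|\mathbf U)=O_W(\kappa n).$$
The negative part of a log-likelihood ratio has mean at most the total variation distance. Pinsker's inequality thus gives $\mathbb E|\jmath_i|\le\mathbb E\jmath_i+\sqrt{2\mathbb E\jmath_i}$. So the second sum is $O_W(n\sqrt\kappa)$.

Now fix $\kappa$ so small that $\Psi'\le-nV/4$ on $[0,\lambda_0]$. Integrating, and using (16) and (18), we obtain
$$g\ge\frac{\kappa V}4\,\frac n{\sqrt K}-O(K/\kappa).\qquad∎$$

## Appendix C: Proof of Theorem 6

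By (F4), for every $q\in(\epsilon,1/2)$,
$$F_{\rm sep}\le\max\Big\{\frac2K\big(\ln2-h_2(q)\big),\ d(q\|\epsilon)\Big\}.\tag{19}$$

### 1) Part (i)

The channel $\widetilde W$ in (17) is now a BSC with cross-over probability $q=\epsilon+\tau(\frac12-\epsilon)\le\epsilon+\Delta$. By (17), (19) and the concavity of $h_2$,
$$\ell_{\rm sep}\ge\min\Big\{\frac12,\ (q-\epsilon)\ln\frac{1-q}q\Big\}.$$
Concavity of the logarithm gives $\Delta\le1/\ln(1+\epsilon^{-1/2})$. Thus $\epsilon+\Delta\to0$ as $\epsilon\to0$, uniformly in $K$. For small $\epsilon$, the bound on $\ell_{\rm sep}$ is therefore at least an absolute multiple of $\Delta\ln\frac1{\epsilon+\Delta}$. Since $0<\ell\le c_2\Delta$, both claims follow. ∎

### 2) Part (ii)

Put $\rho=2/K$ and $\varphi(x)=\ln2-h_2(\frac{1-x}2)=\int_0^x\operatorname{artanh}y\,dy$. Since $K\ge K_{\rm cr}$, there is a $q\in(\epsilon,q_{\rm cr}]$ with
$$E_*:=d(q\|\epsilon)=\rho R,\qquad R:=\ln2-h_2(q).$$
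By (19), $F_{\rm sep}\le E_*$. Write
$$\theta=1-2q=\tanh u,\qquad 1-2\epsilon=\tanh((1+\lambda)u),\qquad 0<\lambda\le1.$$
We construct a two-stage code of total rate above $R$ that satisfies (5). Integer rounding affects only factors $e^{o(n)}$.

*Step 1: an inequality.* For $0\le x\le u$, concavity gives $\tanh x\ge\theta x/u$. Convexity of $\operatorname{artanh}$ gives $R\le u\theta/2$. Hence
$$d(q\|\epsilon)=\int_0^{\lambda u}\frac{(1-\theta^2)\tanh x}{1+\theta\tanh x}\,dx>\frac{\lambda^2(1-\theta^2)}{1+\lambda\theta^2}\cdot\frac{u\theta}2\ge\frac{\lambda^2(1-\theta^2)}{1+\lambda\theta^2}\,R.\tag{20}$$
This computation is valid for every $q\in(\epsilon,q_{\rm cr}]$. At $q=q_{\rm cr}$ we have $\lambda=1$, and it gives $K_{\rm cr}<2\cosh2u=1/\sqrt{\epsilon(1-\epsilon)}$.

*Step 2: the fine stage.* Use words with a fraction $(1-m)/2$ of ones, where $m>0$ is small. Start from the rate $R-\varphi(\theta m)$.

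Let the test channel in (F3) have cross-over probabilities $(1-x_+)/2$ and $(1-x_-)/2$ on inputs $0$ and $1$. Put $\psi(x)=d(\frac{1-x}2\|\epsilon)+\lambda\varphi(x)$. Since $y_+\ge\lambda y$ for all real $y$, the exponent in (F3) is at least the minimum over $x_\pm$ of
$$G=\tfrac{1+m}2\psi(x_+)+\tfrac{1-m}2\psi(x_-)-\lambda\varphi\big(\tfrac{1+m}2x_+-\tfrac{1-m}2x_-\big)-\lambda\big(R-\varphi(\theta m)\big).$$
Up to a constant, $G$ is a divergence plus $\lambda$ times a mutual information, so it is strictly convex in $x_\pm$. Also, $\psi'(\theta)=0$ and $\psi''(\theta)=(1+\lambda)/(1-\theta^2)$. With $x_\pm=\theta+y\pm z$, Taylor expansion gives
$$G=E_*+\frac{(1+\lambda)y^2+(1+\lambda\theta^2)z^2}{2(1-\theta^2)}-\lambda\theta mz+o(y^2+z^2+m^2).$$
At $m=0$ the minimum is non-degenerate. By the implicit function theorem, the minimizing $y$ and $z$ are at most of order $m$. Therefore
$$\min G=E_*-\frac{\lambda^2(1-\theta^2)}{1+\lambda\theta^2}\cdot\frac{\theta^2m^2}2+o(m^2).$$
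By (20), for small $m$ this exceeds
$$\rho\big(R-\varphi(\theta m)\big)=E_*-\rho\,\theta^2m^2/2+o(m^2).$$
Fix such an $m$. By continuity in the rate, we can fix $0<\sigma<\varphi(\theta m)/2$ and a code of this composition whose rate is
$$R_2=R-\varphi(\theta m)+2\sigma$$
and whose maximal-error exponent exceeds $\rho R_2$.

*Step 3: the coarse stage.* Draw $e^{nR_1}$ independent uniform binary shifts, where
$$R_1=\varphi(\theta m)-2\sigma+\sigma'$$
and $\sigma'>0$ will be chosen last. The total rate is $R+\sigma'$. Transmit $\mathbf u\oplus\mathbf c$, where $\mathbf u$ is a shift and $\mathbf c$ is a fine codeword. The decoder takes the shift of a nearest word in the whole code, removes it, and applies the fine decoder.

Noise of weight $xn$ has probability at most $e^{-nd(x\|\epsilon)}$. A coarse error requires a word with a wrong shift within distance $xn$ of $\mathbf B$. Wrong shifts are uniform and independent of $\mathbf B$. By the union bound, this noise weight contributes an exponent of at least
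$$d(x\|\epsilon)+\big(h_2(q)-h_2(\min\{x,\tfrac12\})\big)_+-\sigma'.\tag{21}$$
Because $q\le q_{\rm cr}$, this expression is strictly decreasing for $x<q$ and strictly increasing for $x>q$. Its minimum is $E_*-\sigma'$. It remains to improve it near $x=q$.

Put $q'=(1-\theta m)/2$. Choose $\eta>0$ such that $q'+2\eta<1/2$ and $\ln2-h_2(q'+2\eta)\ge\varphi(\theta m)-\sigma$. For $x\le q+\eta$, split the error event in two.

- Some wrong shift lies within distance $(q'+2\eta)n$ of $\mathbf B$. This has probability at most $e^{-n(\sigma-\sigma')}$.
- Some word $\mathbf u'\oplus\mathbf c'$ with a wrong shift lies within distance $xn$ of $\mathbf B$, while $\mathbf u'$ is farther than $(q'+2\eta)n$ from $\mathbf B$. Given its weight, $\mathbf B\oplus\mathbf u'\oplus\mathbf c'$ is uniform on a Hamming sphere. The weight of $\mathbf B\oplus\mathbf u'$ then has mean at most $(q'+\eta)n$. By Hoeffding's inequality for sampling without replacement [16], it exceeds its mean by $\eta n$ with probability at most $e^{-n\eta^2/2}$.

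Given the noise weight, the error probability is therefore at most
$$e^{-n(\sigma-\sigma')}+e^{n(\sigma'+h_2(x)-h_2(q)-\eta^2/2)}.\tag{22}$$

Use (22) in a small neighbourhood of $q$, and (21) outside it. The coarse error exponent is then at least $E_*+c-\sigma'$, where $c>0$ does not depend on $\sigma'$. Choose $\sigma'$ so small that this exceeds $\rho(R+\sigma')$ and $R+\sigma'<C$.

*Step 4: conclusion.* Markov's inequality and Lemma 7 give a subcode with the same rates and exponents for every message. Since $\Lambda$ is fixed and $R_1>0$, it satisfies (5) for large $n$. Lemma 3 gives
$$F\ge\rho(R+\sigma')>E_*\ge F_{\rm sep}.\qquad∎$$
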